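# Approximating Constrained Markov Decision Processes with Many Almost-Sure Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far an efficient planner must exceed its budgets in a Markov decision process with $m$ resource constraints that have to hold on every trajectory. Near-exact algorithms are known for constant $m$. For general $m$, the known violation factors lie between polylogarithmic and linear. First, we prove that a factor $m^{1-\varepsilon}$ is NP-hard to achieve, even without rewards and with feasibility promised. Under the Exponential Time Hypothesis (ETH), no polynomial-time planner achieves $o(m/\log n)$, where $n$ is the input size. Second, we give a polynomial-time planner that loses no reward and has violation $O(m/\log n+\log\log n)$, which matches this bound. Third, we allow the budgets to fail with probability $\delta$. Under ETH, the best factor achievable in quasi-polynomial time is then $\min\{m,\log(1/\delta)\}$, up to polylogarithmic factors in $n$.

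## 1 Introduction

Constrained Markov decision processes (MDPs) model agents that collect reward while consuming limited resources (Altman, 1999). The classical formulation bounds the expected consumption of each resource. It is solvable by linear programming for any number of resources.

A bound in expectation says little about an individual run, and a battery or a dosage limit has to be respected in every run. This has led to the study of almost-sure constraints (Castellano et al., 2022; Sootla et al., 2022) and anytime constraints (McMahan & Zhu, 2024). Exact planning under such constraints is NP-hard. The usual goal is therefore a policy that earns the optimal reward and exceeds each budget by a small factor. McMahan & Zhu (2024) and McMahan (2025) achieve the factor $1+\varepsilon$, in time exponential in the number $m$ of constraints.

These results leave open which factor is achievable efficiently when $m$ is part of the input. Merging the constraints into a constant number of groups gives $\varepsilon m$ for any fixed $\varepsilon>0$. The superconstant lower bounds we know of are polylogarithmic and come from deterministic dynamics, where the problem is the min-max shortest path problem (Kasperski & Zieliński, 2009). In that case a polylogarithmic factor is achievable in quasi-polynomial time (Li et al., 2024). For submodular rewards, logarithmic guarantees are known to carry over from paths to stochastic MDPs (Rohwedder & Zenklusen, 2026), so one might expect the same here.

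We show that this expectation fails, and we locate the threshold. We make three contributions.

First, we prove nearly linear hardness of approximation. The proof (i) turns a monotone circuit into a constrained MDP, and (ii) constructs monotone circuits whose smallest accepted input is hard to approximate within a nearly linear factor.

Second, we give a planner with violation $O(m/k+\log k)$ and running time $2^{O(k)}\mathrm{poly}(n)$, for any $k\le m$. With the lower bound, this identifies $\Theta(m/\log n)$ as the polynomial-time threshold under ETH.

Third, we show how the threshold falls when a small probability of failure is tolerated.

## 2 Background

Logarithms are in base two, and $[m]=\{1,\dots,m\}$.

### 2.1 Constrained Markov decision processes

An instance has finite state and action sets $\mathcal S$ and $\mathcal A$, an initial state $s_0$ and a horizon $H$. For each $t<H$, it specifies rational transition probabilities $P_t(s'\mid s,a)$, rewards $r_t(s,a)$ and nonnegative cost vectors $c_t(s,a)\in\mathbb Q^m$. We write $n$ for the input length, so $n\ge\max\{m,H\}$. Policies may be randomized and history-dependent.

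The *running load* at time $t$ is
$$x_t=\sum_{t'<t}c_{t'}(s_{t'},a_{t'}).$$
We rescale each resource so that its budget is $1$. A policy is *$(\alpha,\delta)$-safe* if $\mathbb P[\|x_H\|_\infty>\alpha]\le\delta$. It is *$\alpha$-safe* if this holds with $\delta=0$. Loads never decrease, so almost-sure and anytime constraints coincide here.

An instance is *feasible* if it has a $1$-safe policy. In that case, $\mathrm{OPT}$ is the largest expected total reward of a $1$-safe policy. We call an action *forbidden* at $(t,s)$ if one of its costs exceeds $1$. A $1$-safe policy never uses a forbidden action.

An algorithm *computes a policy* within a time bound if, given the instance and a history, it outputs the policy's action distribution within that bound. This covers planners that replan at every step. Algorithms are deterministic.

ETH states that, for some $\eta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\eta N})$ (Impagliazzo & Paturi, 2001).

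### 2.2 Monotone circuits

A monotone circuit $C$ has AND and OR gates of fan-in two. Its leaves are constants or variables $z_1,\dots,z_m$. It *accepts* a set $Z\subseteq[m]$ if it outputs $1$ when $z_i=\mathbf 1(i\in Z)$.

### 2.3 Dispersers

For a map $\Gamma:\{0,1\}^N\times[D]\to[m]$, write
$$\Gamma(u)=\{\Gamma(u,d):d\in[D]\},\qquad \mathrm{List}(Z)=\{u:\Gamma(u)\subseteq Z\}.$$
We call $\Gamma$ a *$K$-disperser* if $|\mathrm{List}(Z)|\le K$ whenever $|Z|\le m/2$.

We obtain dispersers from extractors. A map is a *$\kappa$-extractor* if $\Gamma(u,d)$ is within total variation distance $1/4$ of uniform whenever $u$ has min-entropy at least $\kappa$ and $d$ is independent and uniform.

**Fact 1.** *There are $\kappa$-extractors with at least $\kappa/2$ output bits in each of the following cases.*

1. *(Guruswami et al., 2009.) Any $\kappa\le N$. Both $D$ and the evaluation time are $N^{O(1)}$, with absolute exponents.*
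2. *(Zuckerman, 2007.) $\kappa=N/q$ for a fixed $q$. Here $D=O_q(N)$ and the evaluation time is polynomial in $N$.*

Discarding output bits preserves the extractor property, so the range may be $[m]$ for any power of two $m\le2^{\kappa/2}$.

Every $\kappa$-extractor is a $2^\kappa$-disperser. Otherwise, the uniform distribution on some $\mathrm{List}(Z)$ with $|Z|\le m/2$ would have min-entropy at least $\kappa$. Its image would lie in $Z$, at distance at least $1/2$ from uniform.

## 3 Hardness of Planning with Many Constraints

In this section, we (i) relate safe policies to the sets accepted by a monotone circuit, (ii) construct circuits with a large gap, and (iii) derive the lower bounds.

### 3.1 Casting a monotone circuit as a constrained MDP

Let $C$ be a monotone circuit of depth at most $h$ on an even number $m$ of variables. The MDP $\mathcal M(C)$ has one resource per variable and no rewards. It runs for $m/2$ rounds of $h+1$ steps.

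Each round starts with a token on the output gate. During the first $h$ steps, the token moves as follows:

- At an AND gate, the agent chooses a child.
- At an OR gate, a fair coin chooses a child.
- At a leaf, the token waits.

The last step of the round charges a cost and resets the token. Leaf $z_i$ charges one unit of resource $i$. The constant $0$ charges nothing, and the constant $1$ charges one unit of every resource.

The next result is proved in Appendix A.1.

**Proposition 1 (Accepted sets determine the load).**

1. *If $C$ accepts no set of size at most $m/2$, then $\mathcal M(C)$ is feasible.*
2. *If $C$ accepts a nonempty set $Z^*$, then every policy has $\|x_H\|_\infty\ge m/(2|Z^*|)$ with probability at least $2^{-mh/2}$.*

An almost-sure constraint forces the agent to treat the coins as an opponent. A small accepted set lets that opponent direct all consumption onto a few resources. A related repeated game underlies the coNP-hardness of exactly solving multi-dimensional mean-payoff games (Velner et al., 2015).

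### 3.2 Monotone circuits with a nearly linear gap

The following is the main construction.

**Proposition 2 (Gap circuits).** *Let $\varphi$ be a 3-CNF formula on $N=qb$ variables, for integers $q,b\ge1$. Let $\Gamma:\{0,1\}^N\times[D]\to[m]$ be a $K$-disperser computable in time $T_\Gamma$, with $m,K,D\le2^N$. In time $\mathrm{poly}(N,T_\Gamma,D,m,K,2^b)$, one can construct a monotone circuit $C_\varphi$ on $m$ variables, of depth $\mathrm{poly}(N,T_\Gamma)$, such that:*

1. *if $\varphi$ is satisfiable, then $C_\varphi$ accepts a nonempty set of size at most $qD$;*
2. *if $\varphi$ is unsatisfiable, then $C_\varphi$ accepts no set of size at most $m/2$.*

*Proof sketch (complete proof in Appendix A.2).* On input $Z$, the circuit extends partial assignments $b$ bits at a time and keeps those that lie in $\mathrm{List}(Z)$. It stores them in a table indexed by their residue modulo a prime $p$. It accepts if the final table contains a satisfying assignment.

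Without negations, two entries that collide are superimposed, which may cause false acceptance. A collision never causes false rejection, so we can take the AND over many primes. When $|Z|\le m/2$, the list is short and some prime has no collisions. That prime rejects if $\varphi$ is unsatisfiable. ∎

Two ingredients come from earlier work. Umans (1999) used dispersers to amplify gaps for monotone properties described by circuits that need not be monotone. Marx (2013) used conjunctions over perfect hash families to prove parameterized inapproximability for monotone circuits. Here, filtering through the disperser after every extension keeps each table polynomially small, so the whole search fits in one monotone circuit of polynomial size.

**Remark 1 (Minimum monotone satisfying assignment).** With the parameters of Theorem 1(a) below, Proposition 2 shows that the size of the smallest set accepted by a monotone circuit is NP-hard to approximate within $m^{1-\varepsilon}$. For $\varepsilon=1/2$, this is a fixed power of the circuit size $s$. The strongest earlier NP-hardness factor we know is $2^{\log^{1-o(1)}s}$ (Dinur & Safra, 2004). Charikar et al. (2016) obtained polynomial factors under a planted dense subgraph conjecture.

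### 3.3 Hardness result for safe planning

In parts (b) and (c) below, $m$ and $\delta\le1/2$ may be any prescribed functions of $n$, computable in time $\mathrm{poly}(n)$, with $m\le n^\gamma$. Here $\gamma>0$ is an absolute constant.

**Theorem 1 (Hardness of approximate safety).** *Consider feasible instances with two actions, no rewards, costs in $\{0,1\}$ and transition probabilities in $\{0,\frac12,1\}$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always computes a $\max\{m,H\}^{1-\varepsilon}$-safe policy, for any fixed $\varepsilon\in(0,1)$.*

*(b) Under ETH, if $m=\omega(\log n)$, no polynomial-time algorithm always computes an $o(m/\log n)$-safe policy.*

*(c) Under ETH, for every $g\ge1$ there is a constant $B$ such that no algorithm running in time $2^{O(\log^g n)}$ always computes an $(\alpha,\delta)$-safe policy with*
$$1\le\alpha\le\frac{\min\{m,\log(1/\delta)\}}{\log^Bn}.$$

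*Proof sketch (complete proof in Appendix A.3).* Fix one variable of a formula in both ways, and let the first action choose between the two resulting MDPs. If exactly one restriction is satisfiable, the instance is feasible and a safe policy must choose the other restriction. Repeatedly following the branch that the policy avoids therefore finds a satisfying assignment. ∎

The reduction reads only the first action of the policy, so online replanning does not escape the bound. For deterministic dynamics, Li et al. (2024) achieve $O(\log n\log m)$ in quasi-polynomial time. Under ETH, adding fair coins thus raises the threshold from polylogarithmic to nearly linear.

## 4 Planning with Many Constraints

We now give algorithms that match parts (b) and (c) of Theorem 1.

### 4.1 Coarsening the running load

A criterion that depends on totals along a trajectory becomes Markovian when the running totals are appended to the state. McMahan & Zhu (2024) do this with costs, and Santos et al. (2025) with empirical occupancies. With $m$ resources, the augmented state space is exponentially large.

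We keep only two summaries of the running load. The first is a coarse weight vector that marks groups containing a heavily used resource. The second is a single counter of weighted consumption.

These summaries do not determine their own evolution. We therefore plan as if an opponent chose when to raise the weights. At execution time, the true running load makes the opponent's moves. This gives the following result (proof in Appendix B.1).

**Theorem 2 (Trading time for violation).** *For every integer $1\le k\le m$, there is an algorithm running in time $2^{O(k)}\mathrm{poly}(n)$ with the following guarantee. On every feasible instance, it computes a deterministic policy that has expected reward at least $\mathrm{OPT}$ and is $\alpha$-safe for*
$$\alpha=\frac{2m}{k}+17\log(16k).$$

Weights that grow geometrically with the load are standard in online load balancing (Aspnes et al., 1997). To plan with them, we use finer groups at higher load levels. Few resources can reach those levels, so only $2^{O(k)}$ weight vectors are needed.

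Taking $k=\lceil\log n\rceil$ and applying Theorem 1(b) gives the threshold.

**Corollary 1.** *Let $\log n\cdot\log\log n\le m\le n^\gamma$. Violation $O(m/\log n)$ is achievable in polynomial time with no loss of reward. Under ETH, violation $o(m/\log n)$ is not achievable in polynomial time, even if reward is ignored.*

### 4.2 Allowing a small probability of failure

The bad trajectories in Proposition 1 are very unlikely. The next result shows that this is necessary for a large gap (proof in Appendix B.2).

**Theorem 3 (Exponential tails).** *On every feasible instance with $H\ge2$, one can compute in time $n^{O(\log H)}$ a policy with expected reward at least $\mathrm{OPT}$ that is $(\alpha_\delta,\delta)$-safe for all $\delta\in(0,1)$, where*
$$\alpha_\delta=(2\lceil\log H\rceil+3)\,\lceil\log(m/\delta)\rceil .$$

The proof adapts known ideas. Conditional cost constraints in a linear program are used by Li et al. (2024) for paths. Policies that remember $O(\log H)$ past states are used by Rohwedder & Zenklusen (2026) for submodular MDPs.

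Theorems 1(c), 2 and 3 together give the following.

**Corollary 2.** *Assume ETH, $m\le n^\gamma$ and $\delta\le1/2$. The best violation achievable in quasi-polynomial time with failure probability $\delta$ is $\min\{m,\log(1/\delta)\}$, up to polylogarithmic factors in $n$.*

## 5 Conclusion & Limitations

Under ETH, a polynomial-time planner facing many almost-sure constraints can improve on simply adding them up by a factor of order $\log n$, and no more. Tolerating an inverse-polynomial probability of failure brings the violation down to polylogarithmic, in quasi-polynomial time.

The results have three limitations:

1. Corollary 1 covers $\log n\log\log n\le m\le n^\gamma$, and we have not optimized $\gamma$.
2. Theorem 3 takes quasi-polynomial time. Its benchmark is the best almost-surely safe policy, which may earn less than the best chance-constrained policy.
3. Both algorithms assume a known model and nonnegative costs.

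## A Supplementary materials for Sec. 3

### A.1 Proof of Proposition 1

**Part 1.** We show by induction that the agent can make every round charge either nothing or one previously unused resource.

At the start of a round, let $Z$ be the set of resources charged so far. Then $|Z|<m/2$, so the output gate is false on input $Z$. A false AND gate has a false child, which the agent selects. Both children of a false OR gate are false. The token therefore ends at a false leaf, which is either the constant $0$ or a variable $z_i$ with $i\notin Z$. Hence no load ever exceeds $1$.

**Part 2.** Evaluate all gates on $Z^*$, and fix a true child of each true OR gate. Both children of a true AND gate are true.

At most $mh/2$ coins are tossed in total. Given any history, a toss at a true OR gate selects the fixed child with probability at least $1/2$. So with probability at least $2^{-mh/2}$, the token visits only true gates in every round.

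On this event, each of the $m/2$ rounds charges a resource in $Z^*$. One of these resources receives load at least $m/(2|Z^*|)$. ∎

### A.2 Proof of Proposition 2

We identify assignments with integers $0\le u<2^N$. Their bits are divided into blocks $0,\dots,q-1$ of length $b$, starting from the least significant bit.

**Registers.** A *register* $Y$ consists of $2N$ wires $y_{i,\beta}$, for $i\in[N]$ and $\beta\in\{0,1\}$. We say that $Y$:

- *covers* $u$ if, for every $i$, the wire $y_{i,\beta}$ with $\beta$ the $i$-th bit of $u$ is on;
- *holds* $u$ if exactly those $N$ wires are on;
- is *empty* if no wire is on.

Let $f:\{0,1\}^N\to\{0,1\}$ be given by a Boolean circuit. Push its negations to the inputs by De Morgan's laws, which at most doubles its size. Replace each literal by the corresponding wire of $Y$, and take the AND of the result with $y_{1,0}\vee y_{1,1}$. This gives a monotone circuit $\hat f(Y)$ with three properties:

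- **(R1)** If $Y$ is empty, then $\hat f(Y)=0$.
- **(R2)** If $Y$ holds $u$, then $\hat f(Y)=f(u)$.
- **(R3)** If $Y$ covers $u$ and $f(u)=1$, then $\hat f(Y)=1$.

Property (R3) follows from (R2) by monotonicity.

**Construction.** Let $\mathcal P$ be the set of the first $NK^2$ primes. For each $p\in\mathcal P$, we build a circuit $C_p$ with registers $Y_{j,r}$, for $0\le j\le q$ and $r\in\mathbb Z_p$. Using constants, we let $Y_{0,0}$ hold $0$ and leave every other $Y_{0,r}$ empty.

For $j<q$ and $0\le v<2^b$, let $E_{j,v}(u)$ be $u$ with block $j$ overwritten by $v$. For each $r\in\mathbb Z_p$, we define a candidate register and a test gate.

The *candidate register* $X_{j,r,v}$ has $\hat f(Y_{j,r})$ as its wire $(i,\beta)$, where $f(u)$ indicates that the $i$-th bit of $E_{j,v}(u)$ equals $\beta$.

The *test gate* is
$$G_{j,r,v}=\bigwedge_{d\in[D]}\ \bigvee_{i\in[m]}\Big(z_i\wedge\hat f_{j,v,d,i}(Y_{j,r})\Big),$$
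where $f_{j,v,d,i}(u)=\mathbf 1\big(\Gamma(E_{j,v}(u),d)=i\big)$.

The next layer of registers is defined, wire by wire, as
$$Y_{j+1,r'}=\bigvee_{(r,v):\ r+v2^{jb}\equiv r'\ (\mathrm{mod}\ p)}\big(G_{j,r,v}\wedge X_{j,r,v}\big).\tag{1}$$
Finally, we set
$$C_p=\bigvee_{r\in\mathbb Z_p}\hat\varphi(Y_{q,r}),\qquad C_\varphi=\bigwedge_{p\in\mathcal P}C_p .$$

The primes in $\mathcal P$ are at most $\mathrm{poly}(N,K)$, and $\varphi$ has $O(N^3)$ distinct clauses. This gives the stated construction time.

We replace gates of large fan-in by balanced binary trees. Each tree has depth $O(N)$, because $m,K,D,2^b\le2^N$. There are $q\le N$ layers, so the total depth is $\mathrm{poly}(N,T_\Gamma)$.

**Part 1.** Let $u^*$ satisfy $\varphi$. Put $u^{(j)}=u^*\bmod2^{jb}$ and
$$Z^*=\bigcup_{j=1}^q\Gamma(u^{(j)}).$$
Then $1\le|Z^*|\le qD$.

Fix any $p\in\mathcal P$. We claim that, on input $Z^*$, the register $Y_{j,r}$ with $r=u^{(j)}\bmod p$ covers $u^{(j)}$. This holds for $j=0$.

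Suppose it holds for some $j<q$, and let $v$ be block $j$ of $u^*$. Then
$$E_{j,v}(u^{(j)})=u^{(j)}+v2^{jb}=u^{(j+1)}.$$
By (R3), the register $X_{j,r,v}$ covers $u^{(j+1)}$. Since $\Gamma(u^{(j+1)})\subseteq Z^*$, property (R3) also gives $G_{j,r,v}=1$. Equation (1) now proves the claim for $j+1$.

At $j=q$, some register covers $u^*$, so $C_p=1$ by (R3). As $p$ was arbitrary, $C_\varphi$ accepts $Z^*$.

**Part 2.** Let $\varphi$ be unsatisfiable and $|Z|\le m/2$. Then $|\mathrm{List}(Z)|\le K$.

The product of the positive pairwise differences of elements of $\mathrm{List}(Z)$ is less than $2^{NK^2}$. It therefore has fewer than $NK^2$ distinct prime factors. Choose $p\in\mathcal P$ that does not divide it. Distinct elements of $\mathrm{List}(Z)$ then have distinct residues modulo $p$.

We claim that, in $C_p$ on input $Z$, each $Y_{j,r}$ is either empty or holds an integer $u<2^{jb}$ with $u\equiv r\pmod p$. This holds for $j=0$.

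Suppose it holds for $j$, and consider one term of (1).

- If $Y_{j,r}$ is empty, the term is empty by (R1).
- If $Y_{j,r}$ holds $u$, then by (R2) the register $X_{j,r,v}$ holds $u'=u+v2^{jb}$. Here $u'<2^{(j+1)b}$ and $u'\equiv r'\pmod p$. Also by (R2), $G_{j,r,v}=1$ exactly when $u'\in\mathrm{List}(Z)$.

Every nonempty term of (1) thus holds an element of $\mathrm{List}(Z)$ with residue $r'$. There is at most one such element. So $Y_{j+1,r'}$ is empty or holds that element, which proves the claim.

By (R1), (R2) and unsatisfiability, $\hat\varphi(Y_{q,r})=0$ for every $r$. Hence $C_p$ rejects $Z$, and so does $C_\varphi$. ∎

### A.3 Proof of Theorem 1

Fix parameters as in Proposition 2, writing $m'\ge4$ for the size of the disperser's range, a power of two. Let $h\ge1$ be the depth bound of that proposition.

For formulas $\psi_0,\psi_1$ on $N$ variables, let $\mathcal M(\psi_0,\psi_1)$ be the MDP whose first action $\beta\in\{0,1\}$ leads, at no cost, to $\mathcal M(C_{\psi_\beta})$. It has the form required by the theorem. Its horizon is
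$$H=1+m'(h+1)/2\le2m'h.$$
We may add unused resources and pad its description.

**Lemma 1.** *Suppose an algorithm computes an $(\alpha,\delta)$-safe policy on every feasible instance $\mathcal M(\psi_0,\psi_1)$, where*
$$\alpha<\frac{m'}{2qD}\qquad\text{and}\qquad\delta\le2^{-m'h}.\tag{2}$$
*Then 3-SAT on $N$ variables can be decided by constructing $N$ such instances and calling the algorithm once on each.*

*Proof.* Start with $\psi=\varphi$. For $i=1,\dots,N$, do the following:

1. Let $\psi_\beta$ be $\psi$ together with the unit clause that sets variable $i$ to $\beta$.
2. Run the algorithm on $\mathcal M(\psi_0,\psi_1)$, and let $\beta$ be a first action of probability at least $1/2$. If there is no valid output within the time bound, let $\beta=0$.
3. Replace $\psi$ by $\psi_{1-\beta}$.

We show that each iteration preserves satisfiability. Suppose that $\psi$ is satisfiable and $\psi_{1-\beta}$ is not. By Propositions 2(2) and 1(1), action $1-\beta$ leads to a feasible MDP. The instance is therefore feasible, and the computed policy is $(\alpha,\delta)$-safe.

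On the other hand, $\psi_\beta$ must be satisfiable. By Propositions 2(1) and 1(2), the policy incurs a load of at least $m'/(2qD)>\alpha$ with probability at least
$$2^{-1-m'h/2}>2^{-m'h}\ge\delta .$$
This is a contradiction.

After $N$ iterations, the unit clauses specify one assignment. It satisfies $\varphi$ if and only if $\varphi$ is satisfiable. ∎

It remains to choose parameters. Throughout, $N$ is sufficiently large.

**Part (a).** Take $b=1$ and $q=N$, and use Fact 1(1). There is an absolute constant $B_1$ with $2h\le N^{B_1}$ and $2ND\le N^{B_1}$.

Let $m=m'$ be the smallest power of two that is at least $N^{2B_1/\varepsilon}$, and let $\kappa=2\log m$. Then $K=m^2$, so the instances have size polynomial in $N$. Since $m^\varepsilon\ge N^{2B_1}$,
$$\max\{m,H\}^{1-\varepsilon}\le(mN^{B_1})^{1-\varepsilon}<\frac m{N^{B_1}}\le\frac m{2qD}.$$
Thus (2) holds with $\delta=0$, and Lemma 1 gives $\mathrm P=\mathrm{NP}$.

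**Instance size in parts (b) and (c).** In both parts we will have $K=2^\kappa$, $b\le\kappa$, $m\le2^{\kappa/2}$ and $\kappa\ge N^{\Omega(1)}$. Every fixed polynomial in $N$ is then eventually below $2^\kappa$.

The construction time and the instance size are therefore at most $2^{B_0\kappa}$, for an absolute integer $B_0$. We pad the instances to length $n=2^{B_0\kappa}$ and set $\gamma=1/(2B_0)$. The assumption $m\le n^\gamma$ is then exactly $m\le2^{\kappa/2}$.

**Part (b).** Fix an integer $q$, and add dummy variables so that $q$ divides $N$. Take $b=\kappa=N/q$ and use Fact 1(2). Let $m'$ be the largest power of two not exceeding $m$.

We have $D=O_q(N)$ and $N=(q/B_0)\log n$. Hence
$$\frac{m'}{2qD}=\Omega_q\Big(\frac m{\log n}\Big).$$
An algorithm with $\alpha=o(m/\log n)$ and $\delta=0$ therefore satisfies (2) for all large $N$.

Lemma 1 decides 3-SAT in time $N\,n^{O(1)}=2^{O(N/q)}$, where the constant in the exponent does not depend on $q$. Choosing $q$ large contradicts ETH.

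**Part (c).** Take $b=1$, $q=N$ and $\kappa=\lceil N^{1/(2g)}\rceil$, and use Fact 1(1). Since $N\le\log^{2g}n$, there is a constant $B$, depending only on $g$, with $4hND\le\log^Bn$.

Put $\mu=\min\{m,\log(1/\delta)\}$, and let $m'$ be the largest power of two not exceeding $\mu/h$. Then $m'\le m$, $\delta\le2^{-m'h}$ and
$$\frac{m'}{2qD}>\frac{\mu}{4hND}\ge\alpha .$$
Because $\alpha\ge1$, this also gives $m'\ge4$. Lemma 1 decides 3-SAT in time $N\,2^{O(\log^gn)}=2^{O(\sqrt N)}$, contradicting ETH. ∎

## B Supplementary materials for Sec. 4

### B.1 Proof of Theorem 2

**Levels and markings.** Let $J=\lfloor\log(8k)\rfloor+1$. For $0\le j<J$, define
$$\Delta_j=\frac{m}{2^jk}+16,\qquad\tau_0=0,\qquad\tau_{j+1}=\tau_j+\Delta_j+1 .$$
Then $\tau_J\le2m/k+17J\le\alpha$.

For each $j\in[J]$, partition $[m]$ into at most $8k4^j$ groups, each of size at most $\lceil m/(8k4^j)\rceil$. A *marking* $\sigma=(\sigma_1,\dots,\sigma_J)$ selects a set $\sigma_j$ of groups from the $j$-th partition. Its weight vector is
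$$w_\sigma(i)=1+\sum_{j=1}^J4^j\,\mathbf 1(i\text{ lies in a group of }\sigma_j).$$
We write $\sigma'\supseteq\sigma$ for inclusion at every level. This implies $w_{\sigma'}\ge w_\sigma$ coordinatewise.

A marking is *admissible* if
$$\|w_\sigma\|_1\le3m\qquad\text{and}\qquad|\sigma_j|\le8k2^{-j}\ \text{ for all }j\in[J].$$
A set of at most $M$ elements has at most $(eM/\theta)^\theta$ subsets of size at most $\theta$, for any real $0<\theta\le M$. The number of admissible markings is therefore at most
$$\prod_{j\ge1}(e8^j)^{8k2^{-j}}=2^{O(k)}.$$

For a load vector $x$, let $\sigma(x)$ mark, at each level $j$, the groups that contain a resource $i$ with $x(i)\ge\tau_j$. The marking $\sigma(0)$ is empty and admissible. Along any trajectory, $\sigma(x_t)$ increases.

**Lemma 2.** *Consider $t$ steps that use no forbidden action, with cost vectors $c_0,\dots,c_{t-1}$. Suppose that*
$$\sum_{t'<t}\langle w_{\sigma(x_{t'})},c_{t'}\rangle\le4m.$$
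*Then $\sigma(x_t)$ is admissible and $\|x_t\|_\infty<\tau_J$.*

*Proof.* For $j\in[J]$, let $n_j$ be the number of resources with $x_t(i)\ge\tau_j$. Fix one such resource.

When its load first reaches $\tau_{j-1}$, that load is at most $\tau_{j-1}+1$, since each step costs at most $1$. The steps that begin with its load in $[\tau_{j-1},\tau_j)$ therefore charge it at least $\Delta_{j-1}$ in total. During these steps, its weight is at least $4^{j-1}$.

For a fixed resource, these sets of steps are disjoint across $j$. Summing over resources and levels gives
$$\sum_{j=1}^Jn_j\,4^{j-1}\Big(\frac m{2^{j-1}k}+16\Big)\le4m .$$
Keeping each of the two terms in parentheses in turn, we obtain
$$n_j\le8k2^{-j}\qquad\text{and}\qquad\sum_j4^jn_j\le m.$$

The first inequality bounds the number of marked groups at level $j$. It also gives $n_J<1$, so $\|x_t\|_\infty<\tau_J$. Finally,
$$\|w_{\sigma(x_t)}\|_1\le m+\sum_j4^jn_j\Big(\frac m{8k4^j}+1\Big)\le m+m\sum_{j\ge1}2^{-j}+m=3m .$$
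So $\sigma(x_t)$ is admissible. ∎

**The dynamic program.** A *position* at time $t$ is a triple $(s,\sigma,y)$. Here $\sigma$ is an admissible marking and $y\in[0,4m]$ is a multiple of $1/H$.

For an action $a$, let $y^a$ be $y+\langle w_\sigma,c_t(s,a)\rangle$ rounded up to a multiple of $1/H$. The action is *legal* if it is not forbidden and $y^a\le4m$. Set $W_H=0$ and
$$W_t(s,\sigma,y)=\max_{a\text{ legal}}\Big[r_t(s,a)+\sum_{s'}P_t(s'\mid s,a)\min_{\sigma'\supseteq\sigma}W_{t+1}(s',\sigma',y^a)\Big].\tag{3}$$
The sum runs over successors of positive probability, and the minimum runs over admissible markings. An empty maximum is $-\infty$. The whole table can be computed in time $2^{O(k)}\mathrm{poly}(n)$.

**Lemma 3.** *On a feasible instance, $W_0(s_0,\sigma(0),0)\ge\mathrm{OPT}$.*

*Proof.* Let $\pi$ be a $1$-safe policy. Run $\pi$, and after each transition update the marking to a fixed minimizer in (3). The position is then a function of the history.

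Let $w_0\le w_1\le\cdots$ be the resulting weight vectors. For every history and next action of positive probability,
$$\sum_{t'\le t}\langle w_{t'},c_{t'}\rangle\le\langle w_t,x_{t+1}\rangle\le\|w_t\|_1\le3m .$$
Rounding adds at most $1$ over the whole horizon, and $3m+1\le4m$. By induction on $t$, every action that $\pi$ takes is legal.

The maximum in (3) is at least the average over the actions of $\pi$. By backward induction, $W_t$ at the current position is at least the expected remaining reward of $\pi$ given the history. Taking $t=0$ proves the lemma. ∎

**The policy.** The policy maintains the true load $x_t$ and the rounded counter $y_t$, starting from zero. At time $t$, it plays a maximizer in (3) at the position $(s_t,\sigma(x_t),y_t)$.

We check by induction that this is a valid position with a finite value. For $t=0$, this follows from Lemma 3.

If the value at time $t$ is finite, the chosen action is legal, so $y_{t+1}\le4m$. The counter is an upper bound on the weighted sum in Lemma 2. Hence $\sigma(x_{t+1})$ is admissible. It contains $\sigma(x_t)$, so it is among the markings in the minimum in (3). The next value is therefore finite, and
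$$\mathbb E\big[r_t(s_t,a_t)+W_{t+1}(s_{t+1},\sigma(x_{t+1}),y_{t+1})\ \big|\ \text{history up to }s_t\big]\ge W_t(s_t,\sigma(x_t),y_t).$$

Taking expectations and summing over $t$, the expected reward is at least $W_0(s_0,\sigma(0),0)\ge\mathrm{OPT}$. Lemma 2 at $t=H$ gives $\|x_H\|_\infty<\tau_J\le\alpha$ on every trajectory of positive probability. ∎

### B.2 Proof of Theorem 3

Let $\ell=\lceil\log H\rceil$. Append steps with no cost or reward so that $H=2^\ell$.

**A memory of $\ell+1$ states.** Define
$$T(t)=\{2^j\lfloor t/2^j\rfloor:0\le j\le\ell\},\qquad \xi_t=(s_{t'})_{t'\in T(t)}.$$
We have $t\in T(t)$ and $T(t+1)\subseteq T(t)\cup\{t+1\}$. So $\xi_t$ is the state of an augmented MDP with at most $|\mathcal S|^{\ell+1}$ states per step.

Call $I=[t_0,t_0+2^j)\subseteq[0,H)$ *dyadic* if $2^j$ divides $t_0$. For every $t\in I$, we have $T(t_0)\subseteq T(t)$. Thus $\xi_t$ determines $\xi_{t_0}$ throughout $I$.

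**The linear program.** The variables are the occupancies $\rho_t(\xi,a)\ge0$ of the augmented MDP. They satisfy the usual flow constraints and vanish on forbidden actions.

For each dyadic interval $I$ starting at $t_0$, each value $\nu$ of $\xi_{t_0}$ and each resource $i$, we also require
$$\sum_{t\in I}\ \sum_{\xi\text{ extending }\nu}\ \sum_a\rho_t(\xi,a)\,c_t(\xi,a)(i)\ \le\ \sum_a\rho_{t_0}(\nu,a).\tag{4}$$
Here $c_t(\xi,a)$ is the cost at the current state recorded in $\xi$. The objective is to maximize expected reward. The program has size $n^{O(\log H)}$.

Constraint (4) says that the expected consumption of resource $i$ during $I$, given $\xi_{t_0}=\nu$, is at most $1$. The occupancies of any $1$-safe policy satisfy all the constraints. The optimum is therefore at least $\mathrm{OPT}$.

Take an optimal $\rho$, and play action $a$ with probability proportional to $\rho_t(\xi_t,a)$. By the flow constraints and induction on $t$, this policy has occupancies $\rho$. Its expected reward is thus at least $\mathrm{OPT}$.

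**The tail bound.** The policy is Markovian in the augmented MDP. So the bound in (4) also holds conditionally on the whole history up to $s_{t_0}$.

Every interval $[t,H)$ is a disjoint union of at most $\ell+1$ dyadic intervals. By the tower rule, the expected future consumption of resource $i$ after any history of positive probability is at most $\ell+1$. By Markov's inequality, this future consumption exceeds $2\ell+2$ with conditional probability at most $1/2$.

Fix an integer $j\ge0$. At the first time the load of resource $i$ exceeds $j(2\ell+3)$, it is at most $j(2\ell+3)+1$. To exceed $(j+1)(2\ell+3)$, it must then grow by more than $2\ell+2$. Induction on $j$ gives
$$\mathbb P\big[x_H(i)>j(2\ell+3)\big]\le2^{-j}.$$
Taking $j=\lceil\log(m/\delta)\rceil$ and a union bound over the $m$ resources completes the proof. ∎
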